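# Optimizing the Risk Bound Behind Regularized Transport Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In active domain adaptation, a learner queries the labels of $k$ target points and trains on a weighted mixture of source and queried examples. Guo et al. (2026) bound the excess risk by a transport cost plus the $\ell_2$ norm of the weights. They then select queries for a surrogate in which the norm is squared, because the surrogate is supermodular. We ask whether the risk bound itself can be optimized.

We show that greedy selection can achieve an arbitrarily small fraction of the best possible decrease in the bound. This holds for greedy on the bound, and for greedy on the surrogate with every regularization strength that the theory can prescribe. We then give a deterministic polynomial time algorithm that achieves $1/7$ of the best decrease with $k$ queries, for arbitrary costs. A variant achieves a $1-\varepsilon$ fraction with $k\ln(1/\varepsilon)+O(k)$ queries, which is optimal up to the $O(k)$ term unless P = NP. Finally, if queried labels have $\tau\le1$ times the variance of source labels, then the best polynomial time ratio is $\Theta(\tau)$ unless P = NP, whereas the surrogate admits $1-1/e$ for every $\tau$.

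## 1 Introduction

Labeled data often come from a different distribution than the one on which a model is used. A learner can respond by reweighting the source examples, and by acquiring a few target labels. Both decisions involve a tradeoff. Weights that imitate the target closely have small bias, but they may rest on a few noisy labels.

**Regularized Transport Weights.** Guo et al. (2026) quantify this tradeoff. Up to a sampling term that the learner cannot influence, they bound the excess risk of weighted empirical risk minimization by

$$\text{(cost of transporting the weights } w \text{ to the target)}+\lambda_0\|w\|_2,$$

where $\lambda_0$ depends on the hypothesis class and the confidence level. To choose queries, they replace $\lambda_0\|w\|_2$ by $\lambda\|w\|_2^2$. The resulting objective $\mathrm{RTW}_\lambda$ is supermodular, so greedy selection achieves a $1-1/e$ fraction of its best possible decrease.

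For a fixed query set, squaring is harmless: a suitable $\lambda$ recovers the same weights. However, that $\lambda$ depends on the query set. A large decrease in $\mathrm{RTW}_\lambda$ may therefore only compensate for a value of $\lambda$ that suited the source data badly. This leads to our question:

> *Can we efficiently choose queries that lower the risk bound itself by a constant fraction of the best possible amount?*

### 1.1 Model and Our Contributions

We are given $n\ge1$ source points $S$, target points $T$, a budget $1\le k\le|T|$, and costs $c_{it}\ge0$ for $i\in S\cup T$ and $t\in T$. Let $\mu$ be the uniform distribution on $T$. A *plan* for $A\subseteq T$ is a nonnegative matrix $\pi$ on $(S\cup A)\times T$ with column sums $\mu$. Its row sums are the *weights* $w$.

Queried labels may be more accurate than source labels. We therefore fix a variance ratio $\tau\in(0,1]$ and write

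$$\|w\|^2=\sum_i v_iw_i^2,\qquad v_i=1\ \ (i\in S),\qquad v_i=\tau\ \ (i\in T).$$

The setting of Guo et al. is $\tau=1$. By rescaling the costs, we take $\lambda_0=1$.

> **Definition 1.1.** The *risk bound* and the *gain* of a query set $A\subseteq T$ are
> $$B(A)=\min_{\text{plans }\pi\text{ for }A}\ \langle c,\pi\rangle+\|w\|,\qquad G(A)=B(\varnothing)-B(A).$$
> The optimal gain is $G_k^*=\max_{|A|=k}G(A)$.

**Failure of Greedy Selection.** The gain is monotone but far from submodular. Queries that are almost worthless individually can be valuable together, because their noise averages out. Neither greedy on $B$ nor greedy on a tuned surrogate achieves a constant fraction of $G_k^*$, even for metric costs (Theorem 3.1).

**Algorithms with Provable Guarantees.** For $\tau=1$, we achieve $G_k^*/7$ with $k$ queries (Theorem 4.1), and $(1-\varepsilon)G_k^*$ with $k\ln(1/\varepsilon)+O(k)$ queries (Theorem 4.2). These guarantees are multiplicative, so they apply even when $G_k^*$ is tiny compared with $B(\varnothing)$. The main ingredient is greedy selection on a blend of three surrogates,

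$$2\,\mathrm{RTW}_{\lambda/2}+3\,\mathrm{RTW}_{3\lambda/4}+8\,\mathrm{RTW}_{\lambda}.$$

**Lower Bounds.** Unless P = NP, the term $k\ln(1/\varepsilon)$ is optimal, including its constant, and the best ratio with $k$ queries is $\Theta(\tau)$ (Theorem 5.1). Thus accurate query labels make the risk bound strictly harder to optimize than its surrogate.

## 2 Related Work

**Query selection by transport.** The closest work is Guo et al. (2026), and we build on their argument that adding a query lowers all existing weights. De Mathelin et al. (2022) study the unregularized objective. Mahmood et al. (2022) and Chanda et al. (2026) study uniformly weighted selections, the latter through a submodular reformulation. We know of no earlier constant factor guarantee for the gain $G$.

**Submodular functions with penalties.** Guarantees for a submodular function minus a linear cost discount the first term and pay the second in full (Sviridenko et al., 2017; Harshaw et al., 2019). Searching over a scalar parameter in risk-averse selection also leaves an additive error (Zhou and Tokekar, 2018). Such bounds become vacuous when the two terms nearly cancel, which is the difficult case here. One part of our analysis uses the submodularity ratio argument of Das and Kempe (2011).

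**Resource augmentation and load balancing.** We compare greedy on a heavier target with the optimum on a lighter one, in the spirit of Roughgarden and Tardos (2002). Guiding the search by an auxiliary objective follows non-oblivious local search (Filmus and Ward, 2014). Our counting of blocked queries is inspired by the factor 2 analysis of the maximin support voting rule by Cevallos and Stewart (2021).

## 3 The Risk Bound and Its Squared Surrogate

For $\rho>0$, define

$$F_\rho(A)=\min_\pi\ \langle c,\pi\rangle+\frac{\|w\|^2}{2\rho}+\frac\rho2 .$$

When $\tau=1$, this is $\mathrm{RTW}_{1/(2\rho)}(S\cup A)+\rho/2$. The expression is jointly convex in $(\pi,\rho)$, so $F_\rho(A)$ is convex in $\rho$. Moreover, $B(A)=\min_\rho F_\rho(A)$. We fix a minimizer $\rho(A)$, which is the norm of an optimal weight vector. For $|A|\le k$,

$$\rho_{\min}:=\sqrt{\tau/(n+k)}\ \le\ \rho(A)\ \le\ 1.$$

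Write $\rho_0=\rho(\varnothing)$. Define the surrogate gain $g_\rho(A)=F_\rho(\varnothing)-F_\rho(A)$ and the penalty $P(\rho)=F_\rho(\varnothing)-B(\varnothing)$. The penalty is convex and nonnegative, and $P(\rho_0)=0$. We have

$$G(A)=\max_{\rho>0}\ \big[g_\rho(A)-P(\rho)\big],\tag{1}$$

with the maximum attained at $\rho(A)$.

Let $O$ be an optimal query set and $r=\rho(O)$. Running the algorithm of Guo et al. on $F_r$ guarantees only $G(A)\ge(1-1/e)G_k^*-P(r)/e$, which can be negative. The next theorem shows that the algorithm really can fail.

**Theorem 3.1.** *Let $\tau=1$ and $\delta>0$. Each of the following holds on some instance with metric costs and $G_k^*>0$.*

1. *Greedy selection for $B$ has gain at most $\delta G_k^*$.*
2. *For every $\lambda\in[\frac12,\frac12\sqrt{n+k}]$, greedy selection for $\mathrm{RTW}_\lambda$ has gain at most $\delta G_k^*$.*

The interval in part 2 contains every value $\lambda=1/(2\|w\|_2)$ that Theorem 3.2 of Guo et al. can prescribe. The proof is in Appendix B.2.

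## 4 Our Algorithm and Approximate Optimality Guarantees

### 4.1 Greedy querying algorithms

*Greedy on* an objective starts from $\varnothing$ and repeatedly adds the unused point of $T$ that decreases the objective most. Ties are broken arbitrarily, and it stops early if $T$ is exhausted. We use three objectives.

| Rule | Objective to minimize |
|---|---|
| Plain$(\rho)$ | $F_\rho(A)$ |
| Blended$(\rho)$ | $2F_{2\rho}(A)+3F_{4\rho/3}(A)+8F_\rho(A)$ |
| Floored$(\rho)$ | $\min_{\rho'\ge\rho}F_{\rho'}(A)$ |

Plain is the algorithm of Guo et al. Blended handles the case in which the optimal queries increase $\|w\|$, and Floored handles the case in which they decrease it. For $\xi\in(0,1)$, define the grid

$$\mathcal R_\xi=\{\rho_0(1+\xi)^j:j\in\mathbb Z\}\cap[\rho_{\min}/2,\,1].$$

> **Algorithm 1: Query selection for the risk bound**
>
> **Inputs:** $S$, $T$, costs $c$, variance ratio $\tau$, budget $k$.
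>
> 1. Compute $\rho_0$.
> 2. For each $\rho\in\mathcal R_{1/20}$, run Blended$(\rho)$ and Floored$(\rho)$ for $k$ steps.
> 3. Output the resulting set $\hat A$ with the smallest $B(\hat A)$, together with its optimal weights.

The algorithm uses no labels, and only the $k$ points of $\hat A$ are queried. It solves $O\big(k|T|\log\frac{n+k}\tau\big)$ convex programs. Like Guo et al., we treat these programs as solvable in polynomial time and suppress numerical precision.

### 4.2 Algorithmic Guarantees

**Theorem 4.1.** *For arbitrary nonnegative costs, Algorithm 1 outputs $k$ points with*

$$G(\hat A)\ge\min\{1/7,\ \tau/2\}\cdot G_k^*.$$

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$, one can find a set $\hat A$ of at most $k\ln(1/\varepsilon)+O(k/\tau^2)$ points with $G(\hat A)\ge(1-\varepsilon)G_k^*$, in time polynomial in the input size and $1/\varepsilon$.*

To see the main difficulty, suppose that $r=\rho(O)$ is much larger than $\rho_0$. Moving from $r$ to a smaller $\rho\ge\rho_0$ multiplies the penalty in (1) by at most $\rho/r$. It therefore suffices to retain a $\rho/r$ fraction of $g_r(O)$. However, we can afford no further loss: even $0.99\,\rho/r$ could erase the whole gain. The following theorem provides this lossless comparison.

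**Theorem 4.3.** *Let $O\subseteq T$ have $k$ points, and let $r\ge\rho>0$. The inequality*

$$g_\rho(A)\ge\min\{\theta,\ \rho/r\}\cdot g_r(O)\tag{2}$$

*holds in each of the following cases.*

1. *$\theta=3/20$, and $A$ is the output of Blended$(\rho)$ after $k$ steps.*
2. *$\theta=1-\varepsilon$ with $\varepsilon\in(0,1)$, and $A$ is the output of Plain$(\rho)$ after $4k+\lceil k\ln(1/\varepsilon)\rceil$ steps.*

The proof splits the surrogate gain of $O$ into a quadratic part, determined by the weights of its queries, and a remainder. A majorization argument recovers all of the quadratic part. The blend recovers a constant fraction of the remainder at the same time. This suffices because the remainder can be amplified by making the target heavier. The proofs are in Appendix A.

## 5 Hardness of Approximation

**Theorem 5.1.** *Suppose P $\ne$ NP. There is an absolute constant $C_0$ such that the following hold for every fixed rational $\tau\in(0,1]$, even for metric costs.*

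1. *No polynomial time algorithm achieves gain $C_0\tau\,G_k^*$ with $k$ queries.*
2. *For fixed $\varepsilon\in(0,1)$ and $0<\alpha<\ln(1/\varepsilon)$, no polynomial time algorithm achieves gain $(1-\varepsilon)G_k^*$ with at most $\alpha k$ queries.*

Part 1 matches Theorem 4.1 up to a constant factor. In contrast, the surrogate gain is monotone and submodular for every $\tau$ (Lemma A.2). Part 2 matches the leading term of Theorem 4.2, and with $\alpha=1$ it rules out ratios above $1-1/e$. The proof is in Appendix B.3.

## 6 Conclusion

The risk bound behind regularized transport weights can be optimized to within a constant fraction of its best decrease, although it is not supermodular and tuning the surrogate does not suffice. We determined the dependence on label accuracy up to a constant factor, and the budget needed for a $1-\varepsilon$ fraction up to an additive $O(k)$ at fixed $\tau$. We did not determine the best ratio with exactly $k$ queries at $\tau=1$, which lies between $1/7$ and $1-1/e$. Our results concern the bound, and we have not evaluated the algorithms on data.

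## References

- A. Cevallos and A. Stewart. A verifiably secure and proportional committee election rule. *AFT*, 2021. arXiv:2004.12990.
- P. Chanda, P. Agrawal, K. S. Gurumoorthy, G. Ramakrishnan, B. Mishra, and P. Jawanpuria. UniPROT: Uniform prototype selection via partial optimal transport with submodular guarantees. arXiv:2604.10952, 2026.
- A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.
- A. de Mathelin, F. Deheeger, M. Mougeot, and N. Vayatis. Discrepancy-based active learning for domain adaptation. *ICLR*, 2022.
- I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.
- U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
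- A. Guo, T. Sinha, D. Arvanitakis, V. Srinivas, A. Drlica-Wagner, A. P. Ji, and A. Vijayaraghavan. Regularized transport weights: a principled approach for active domain adaptation. arXiv:2611.39072, 2026.
- C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019.
- R. Mahmood, S. Fidler, and M. T. Law. Low-budget active learning via Wasserstein distance: An integer programming approach. *ICLR*, 2022.
- G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
- E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 1994.
- T. Roughgarden and É. Tardos. How bad is selfish routing? *J. ACM*, 2002.
- M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.
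- L. Zhou and P. Tokekar. An approximation algorithm for risk-averse submodular optimization. arXiv:1807.09358, 2018.

## A Proofs from Section 4

We first prove Theorem 4.3 assuming two structural lemmas. We then analyze the Floored rule and deduce Theorems 4.1 and 4.2. The structural lemmas are proved last.

### A.1 Notation and structural lemmas

For a demand vector $q\in\mathbb R_{\ge0}^T$, let $f_A(q)$ be the minimum of $\langle c,\pi\rangle+\frac12\|w\|^2$ over nonnegative matrices on $(S\cup A)\times T$ with column sums $q$. The optimal weights are unique by strict convexity, and we call them the *weights of $(A,q)$*. Define

$$\Gamma_s(A)=f_\varnothing(s\mu)-f_A(s\mu),\qquad\psi(z)=\tau z^2/2.$$

Rescaling plans gives $g_\rho=\rho\,\Gamma_{1/\rho}$. For any set function, we write $\Gamma(X\mid A)=\Gamma(A\cup X)-\Gamma(A)$.

**Lemma A.1.** *Let $A\subseteq A'$. Let $w$ and $w'$ be the weights of $(A,q)$ and $(A',q')$.*

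*(a) If $q'\le q$, then $w'_i\le w_i$ for all $i\in S\cup A$.*

*(b) If $q'=2q$ and $Z=\{i\in S\cup A:w'_i<w_i\}$, then*

$$\sum_{i\in Z}(2w_i-w'_i)\le\sum_{a\in A'\setminus A}w'_a.$$

**Lemma A.2.** *Let $X,A\subseteq T$ be disjoint and $s,s'>0$.*

*(a) $\Gamma_s(X\mid A)$ is nonnegative, nonincreasing in $A$, and nondecreasing in $s$.*

*(b) $\Gamma_{s+s'}(X\cup A)\ge\Gamma_s(X)+\Gamma_{s'}(A)$.*

*(c) $\Gamma_s(X\mid A)\ge\sum_{x\in X}\psi(w_x)$, where $w$ are the weights of $(A\cup X,s\mu)$.*

*(d) For $O\subseteq T$, let $z$ be the weights of $(O,s\mu)$, and put*

$$L_o=\psi(z_o),\qquad L=\sum_{o\in O}L_o,\qquad M=\Gamma_s(O)-L.\tag{3}$$

*Then $\Gamma_{\theta s}(O)\le L+\theta M$ for all $\theta\in(0,1]$.*

In the notation (3), parts (a) and (c) give

$$\Gamma_s(X)\ge\Gamma_s(X\mid O\setminus X)\ge\sum_{o\in X}L_o\qquad\text{for all }X\subseteq O.\tag{4}$$

In particular, $M\ge0$.

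### A.2 The Blended rule

Put $s=1/(4\rho)$. Then Blended$(\rho)$ greedily maximizes the monotone submodular function

$$\Phi=\tfrac14\Gamma_{2s}+\Psi,\qquad\text{where }\ \Psi=\tfrac14\Gamma_{3s}+\tfrac12\Gamma_{4s}.$$

Let $a_1,\dots,a_k$ be its choices. Write $A_j=\{a_1,\dots,a_j\}$, $A=A_k$, and $\gamma_j=\Phi(a_j\mid A_{j-1})$.

**Lemma A.3.** *For every $O$ with $k$ points, $\Gamma_{4s}(A)\ge L+\frac35M$ in the notation (3).*

*Proof of Theorem 4.3, part 1.* If $r\ge4\rho$, Lemma A.2(d) gives $g_r(O)\le rL+4\rho M$. Hence

$$\min\{3/20,\rho/r\}\,g_r(O)\le\rho\big(L+\tfrac35M\big)\le\rho\,\Gamma_{4s}(A)=g_\rho(A).$$

If $r\le4\rho$, we use Lemma A.2(a). For $2\rho\le r\le4\rho$ it gives $\Phi(O)\ge\Gamma_{1/r}(O)$, and for $\rho\le r\le2\rho$ it gives $\Phi(O)\ge\frac12\Gamma_{1/r}(O)$. In both cases $\Phi(O)\ge g_r(O)/(4\rho)$. The greedy guarantee of Nemhauser et al. (1978) gives $\Phi(A)\ge(1-1/e)\Phi(O)$. Therefore

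$$g_\rho(A)\ge\rho\,\Phi(A)\ge\tfrac14(1-1/e)\,g_r(O)\ge\tfrac3{20}\,g_r(O).\qquad\square$$

*Proof of Lemma A.3.* Define

$$E=\Gamma_{4s}(A)-\Phi(A)=\tfrac14\big(\Gamma_{3s}(A)-\Gamma_{2s}(A)\big)+\tfrac12\big(\Gamma_{4s}(A)-\Gamma_{3s}(A)\big).$$

We will assign a value $V_o\ge0$ to each $o\in O$ so that

$$\Phi(A)\ \ge\ \sum_{o\in O}V_o\ \ge\ L+\tfrac35M-E.\tag{5}$$

Adding $E$ then proves the lemma.

**Assigning values.** Let $A^o$ be the set of points chosen before $o$, with $A^o=A$ if $o$ is never chosen. Put

$$b_o=\Psi(o\mid A^o)-\tfrac34L_o,\qquad V_o=L_o+\min\{b_o,\tfrac45b_o\}.$$

Since $b_o\ge-\frac34L_o$, we have $V_o\ge0$.

Fix $X\subseteq O$ and let $Y=A\setminus X$. Add the points of $X$ to $Y$ one at a time, starting with the chosen ones in the order of selection. When $o$ is added, the current set contains $A^o$. By submodularity, $\sum_{o\in X}\Psi(o\mid A^o)\ge\Psi(X\mid Y)$.

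For $m\in\{2,3\}$, parts (b) and (a) of Lemma A.2 give, in that order,

$$\begin{aligned}\Gamma_{(m+1)s}(X\mid Y)&\ge\Gamma_s(X)-\big(\Gamma_{(m+1)s}(Y)-\Gamma_{ms}(Y)\big)\\&\ge\Gamma_s(X)-\big(\Gamma_{(m+1)s}(A)-\Gamma_{ms}(A)\big).\end{aligned}$$

Consequently,

$$\sum_{o\in X}b_o\ge\tfrac34\Big(\Gamma_s(X)-\sum_{o\in X}L_o\Big)-E.$$

Taking $X=O$ gives $\sum_ob_o\ge\frac34M-E$. Taking $X=\{o:b_o<0\}$ and using (4) gives $\sum_o\min\{b_o,0\}\ge-E$. Since $V_o=L_o+\frac45b_o+\frac15\min\{b_o,0\}$, the second inequality of (5) follows.

**Blocked queries.** Define $x_j,y_o\ge0$ by $\psi(x_j)=\gamma_j$ and $\psi(y_o)=V_o$. Let $w^j$ be the weights of $(O\cup A_{j-1},2s\mu)$. Call $o\in O$ *blocked at step $j$* if

$$w^j_o<z_o\qquad\text{and}\qquad 2z_o-w_o^j\ge y_o.$$

By Lemma A.1(a), a blocked point stays blocked at later steps. We prove two facts:

$$o\notin A_{j-1}\text{ and }o\text{ is not blocked at step }j\quad\Longrightarrow\quad x_j\ge y_o,\tag{6}$$

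$$\sum_{o\text{ blocked at step }j}y_o\ \le\sum_{i<j:\ a_i\notin O}x_i.\tag{7}$$

For (6), note that $A_{j-1}\subseteq A^o$. The greedy choice and Lemma A.2(a),(c) give

$$\gamma_j\ge\tfrac14\psi(w_o^j)+\Psi(o\mid A^o)=L_o+b_o-\tfrac14\big(L_o-\psi(w_o^j)\big).$$

If $w^j_o\ge z_o$, this is at least $V_o$. Otherwise $z_o<2z_o-w_o^j<y_o$. Then $V_o>L_o$, so $V_o=L_o+\frac45b_o$. By convexity of $\psi$,

$$L_o-\psi(w_o^j)\le\psi(2z_o-w_o^j)-L_o\le\tfrac45b_o.$$

Hence $\gamma_j\ge L_o+b_o-\frac15b_o=V_o$, which proves (6).

For (7), apply Lemma A.1(b) to $(O,s\mu)$ and $(O\cup A_{j-1},2s\mu)$. It bounds the left side by $\sum_{a\in A_{j-1}\setminus O}w_a^j$. For $i<j$, Lemma A.2(a),(c) gives

$$\psi(w^j_{a_i})\le\Gamma_{2s}(a_i\mid A_{i-1})\le\Phi(a_i\mid A_{i-1})=\psi(x_i).$$

Thus $w^j_{a_i}\le x_i$, which proves (7).

**Majorization.** Number the points of $O$ so that $y_1\ge\dots\ge y_k$. We show by induction on $j$ that $\sum_{i\le j}x_i\ge\sum_{i\le j}y_i$.

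Suppose one of the first $j$ points of $O$ is outside $A_{j-1}$ and is not blocked at step $j$. Then $x_j\ge y_j$ by (6), and the induction step follows.

Otherwise, each of these points is blocked at step $j$, or is unblocked and equals some $a_i$ with $i<j$. A point $o=a_i$ of the second kind was also unblocked at step $i$, so $y_o\le x_i$ by (6). The points of the first kind are covered by (7), which uses only indices with $a_i\notin O$. No index is used twice, so $\sum_{i\le j}y_i\le\sum_{i<j}x_i$. This completes the induction.

Finally, with $y_{k+1}=0$, summation by parts gives

$$\sum_j(x_j^2-y_j^2)\ge2\sum_jy_j(x_j-y_j)=2\sum_j(y_j-y_{j+1})\sum_{i\le j}(x_i-y_i)\ge0.$$

Since $\Phi(A)=\sum_j\psi(x_j)$, this is the first inequality of (5). $\square$

### A.3 The Plain rule with additional queries

*Proof of Theorem 4.3, part 2.* Put $s=1/\rho$ and use the notation (3). Let $A$ be any set, and let $\gamma$ be the largest marginal value of $\Gamma_s$ at $A$. We claim that for $X\subseteq O$,

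$$L_o\ge4\gamma\ \text{ for all }o\in X\quad\Longrightarrow\quad\Gamma_s(A)\ge\Gamma_s(X).\tag{8}$$

Let $z'$ and $w$ be the weights of $(X,s\mu)$ and $(A\cup X,s\mu)$, extended by zeros. For $o\in X\setminus A$, Lemma A.1(a) gives $z'_o\ge z_o$. Lemma A.2(a),(c) gives $\psi(w_o)\le\gamma$, so $w_o\le z_o/2$. Hence $\psi(z'_o-w_o)\ge L_o/4\ge\gamma$.

An optimal plan for $X$ is feasible for $A\cup X$. Expand its cost around an optimal plan for $A\cup X$. The linear term is nonnegative by optimality, so

$$\Gamma_s(A\cup X)-\Gamma_s(X)\ge\tfrac12\|z'-w\|^2\ge\gamma\,|X\setminus A|\ge\Gamma_s(A\cup X)-\Gamma_s(A).$$

This proves (8).

Now let $A_j$ be the greedy sets, and number $O$ so that $L_1\ge\dots\ge L_k$. We show by induction that $\Gamma_s(A_{4j})\ge L_1+\dots+L_j$. If each of the steps $4j-3,\dots,4j$ gains at least $L_j/4$, this is immediate. Otherwise, (8) applies at one of these steps with $X$ the first $j$ points of $O$, and (4) gives the claim.

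After $4k$ steps, the deficit $\Gamma_s(O)-\Gamma_s(A_j)$ is therefore at most $M$. By submodularity, each further step removes at least a $1/k$ fraction of a positive deficit. The final set $A$ thus has $g_\rho(A)\ge\rho L+(1-\varepsilon)\rho M$. This also holds if $T$ is exhausted, since then $A\supseteq O$. Lemma A.2(d) gives $g_r(O)\le rL+\rho M$, and (2) follows. $\square$

### A.4 The Floored rule

**Lemma A.4.** *Let $O$ have $k$ points, let $r=\rho(O)$, and suppose $0<\rho\le r\le\rho_0$. Put $\vartheta=\frac{\tau}{1+\tau}\cdot\frac\rho r$ and $C=4/\vartheta^2$. Then the gain of Floored$(\rho)$ is*

1. *at least $(1-e^{-\vartheta})G(O)$ after $k$ steps;*
2. *at least $(1-\varepsilon)G(O)$ after more than $k\ln\frac{1+C}{\varepsilon}+Ck$ steps.*

*Proof.* Let $H(A)=\min_{\rho'\ge\rho}F_{\rho'}(A)$. Then $H\ge B$ and $H(\varnothing)=B(\varnothing)$. The deficit $d=H(A)-B(O)$ therefore starts at $d_0=G(O)$, and $G(A)\ge G(O)-d$. We may assume $d_0>0$ and that $T$ is not exhausted.

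Let $\pi^*$ attain $B(O)$, with weights $z$ of norm $r$. Put $Q_o=(1+\tau)z_o^2/(2\rho)$, so that $\vartheta Q_o=\tau z_o^2/(2r)$.

**Bounding the deficit.** Fix the current set $A$, and let $(\pi,w,\rho')$ attain $H(A)$. Define

$$u_t=\min_{i\in S\cup A}\big(c_{it}+v_iw_i/\rho'\big),\qquad h_o=\sum_t\pi^*_{ot}(u_t-c_{ot}),\qquad\nu=\|w\|/\rho'.$$

By optimality, $\pi$ uses only pairs attaining the minimum in $u_t$, and $\rho'=\max\{\rho,\|w\|\}$. Thus $\nu\le1$, and $\rho'=\rho\le r$ whenever $\nu<1$. Therefore

$$H(A)=\langle u,\mu\rangle+\tfrac{\rho'}2(1-\nu^2)\le\langle u,\mu\rangle+\tfrac r2(1-\nu^2).$$

For $i\in S\cup(A\cap O)$, use $c_{it}\ge u_t-v_iw_i/\rho'$ and $\frac{z_i^2}{2r}-\frac{w_iz_i}{\rho'}\ge-\frac{rw_i^2}{2\rho'^2}$. This gives

$$B(O)=\langle c,\pi^*\rangle+\frac{\|z\|^2}{2r}+\frac r2\ge\langle u,\mu\rangle+\tfrac r2(1-\nu^2)-\sum_{o\in O\setminus A}(h_o-\vartheta Q_o).$$

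Subtracting,

$$d\le\sum_{o\in O\setminus A}(h_o-\vartheta Q_o).\tag{9}$$

**Bounding one step.** For $o\in O\setminus A$ and $x\in[0,1]$, reassign mass $x\pi^*_{ot}$ of each target $t$ to $o$. The old weights decrease by a nonnegative vector with sum $xz_o$, and hence with norm at most $xz_o$. Expanding the objective at $\rho'$ shows that the decrease $\gamma$ achieved by the next greedy step satisfies

$$\gamma\ge xh_o-x^2Q_o.\tag{10}$$

Taking $x=\vartheta$ and using (9) gives $\gamma\ge\vartheta d/k$. Part 1 follows by iteration.

**Counting steps.** Taking $x=1$ in (10) gives $h_o\le\gamma+Q_o$. Taking $x=\vartheta/2$ gives $h_o-\vartheta Q_o\le2\gamma/\vartheta-\vartheta Q_o/2$, which is negative if $Q_o>C\gamma$. Hence

$$d\le\Delta(\gamma):=k\gamma+\sum_{o\in O:\ Q_o\le C\gamma}Q_o.$$

Let $\phi(y)=\min\{\gamma\ge0:\Delta(\gamma)\ge y\}$. This function is nondecreasing and satisfies $\frac y{(1+C)k}\le\phi(y)\le\frac yk$. A step that starts at deficit $d>0$ removes at least $\phi(d)$. If the deficit still exceeds $\varepsilon d_0$ after $m$ steps, then

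$$m\le\int_{\varepsilon d_0}^{d_0}\frac{dy}{\phi(y)}\le k\ln\frac{\phi(d_0)}{\phi(\varepsilon d_0)}+Ck\le k\ln\frac{1+C}\varepsilon+Ck.$$

In the middle inequality, the logarithm comes from the linear pieces of $\Delta$, which have slope $k$. Each $o$ with $Q_o>0$ adds a jump of height $Q_o$ at $\gamma=Q_o/C$, which contributes at most $C$. This proves part 2. $\square$

### A.5 Approximation guarantees

Let $O$ be an optimal query set and $r=\rho(O)$.

**Lemma A.5.** *Suppose $r\ge\rho_0$ and $\theta\in(0,1)$. Suppose that for each $\rho\in\mathcal R_\xi$ with $\rho\le r$, a set $A_\rho$ satisfies (2). Then some $A_\rho$ has gain at least $\frac\theta{1+\xi}G(O)$.*

*Proof.* If $\theta r\le\rho_0$, then (1) and (2) give $G(A_{\rho_0})\ge\theta g_r(O)\ge\theta G(O)$.

Otherwise, let $\rho$ be the largest grid point not exceeding $\theta r$. Then $\rho\ge\rho_0$ and $\rho/r\ge\theta/(1+\xi)$. By convexity,

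$$P(\rho)\le\frac{\rho-\rho_0}{r-\rho_0}P(r)\le\frac\rho rP(r).$$

Hence $G(A_\rho)\ge\frac\rho r\big(g_r(O)-P(r)\big)=\frac\rho rG(O)$. $\square$

*Proof of Theorem 4.1.* If $r\ge\rho_0$, Theorem 4.3 and Lemma A.5 give the ratio $\frac3{20}\cdot\frac{20}{21}=\frac17$.

If $r<\rho_0$, apply Lemma A.4 at a grid point $\rho\in[r/1.05,\,r]$. The ratio is at least

$$1-e^{-\vartheta}\ge\frac\vartheta{1+\vartheta}\ge\frac{\tau}{1.05+2.05\,\tau}\ge\min\{1/7,\ \tau/2\}.\qquad\square$$

*Proof of Theorem 4.2.* Run Plain and Floored at every point of $\mathcal R_{\varepsilon/2}$, and return the best set.

If $r\ge\rho_0$, use Theorem 4.3 and Lemma A.5 with $\theta=1-\varepsilon/2$. This takes $4k+\lceil k\ln(2/\varepsilon)\rceil$ steps, and $\frac{1-\varepsilon/2}{1+\varepsilon/2}\ge1-\varepsilon$.

If $r<\rho_0$, use Lemma A.4 at the largest grid point not exceeding $r$. There $\vartheta\ge\tau/3$, so $C\le36/\tau^2$. In both cases $k\ln(1/\varepsilon)+O(k/\tau^2)$ steps suffice. $\square$

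### A.6 Proofs of the structural lemmas

For the weights $w$ of $(A,q)$, define the prices

$$u^A_t(q)=\min_{i\in S\cup A}(c_{it}+v_iw_i).$$

By first-order optimality, an optimal plan serves $t$ only from points attaining this minimum. For every $A'\subseteq A$ and $q'\ge0$,

$$f_{A'}(q')\ge\langle u^A(q),q'\rangle-\tfrac12\sum_{i\in S\cup A'}v_iw_i^2,\tag{11}$$

with equality at $(A',q')=(A,q)$. Indeed, for any plan with weights $w'$, we have $c_{it}\ge u_t^A(q)-v_iw_i$ and $\frac12w_i'^2-w_iw'_i\ge-\frac12w_i^2$.

*Proof of Lemma A.1.* Let $\pi,\pi'$ be optimal plans. We write $w(Z)=\sum_{i\in Z}w_i$, and similarly for other vectors.

(a) Let $Z=\{i\in S\cup A:w'_i>w_i\}$, and let $U$ be the set of targets served by $Z$ in $\pi'$. Suppose $i\in Z$ serves $t$ in $\pi'$. For every $j\in(S\cup A)\setminus Z$,

$$c_{it}+v_iw_i<c_{it}+v_iw'_i\le c_{jt}+v_jw'_j\le c_{jt}+v_jw_j.$$

So $\pi$ serves $U$ only from $Z$. This gives $w(Z)\ge q(U)\ge q'(U)\ge w'(Z)$, which forces $Z=\varnothing$.

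(b) Let $Z$ be as in the statement, and let $U$ be the set of targets served by $Z$ in $\pi$. The same chain of inequalities, with $w$ and $w'$ exchanged, shows that $\pi'$ serves $U$ only from $Z\cup(A'\setminus A)$. Thus $2w(Z)\le2q(U)\le w'(Z)+w'(A'\setminus A)$. $\square$

*Proof of Lemma A.2.* By (11), $u^A(q)$ is a subgradient of the convex function $f_A$ at $q$. Hence, for $0\le\delta\le q$,

$$D_A(q,\delta):=f_A(q)-f_A(q-\delta)=\int_0^1\langle u^A(q-x\delta),\delta\rangle\,dx.\tag{12}$$

By Lemma A.1(a), the prices are nondecreasing in $q$ and nonincreasing in $A$. The same is therefore true of $D_A(q,\delta)$.

Separating the rows of a plan that belong to $X$ gives

$$\Gamma_s(X\mid A)=\max_\sigma\ D_A(s\mu,\delta^\sigma)-\langle c,\sigma\rangle-\sum_{x\in X}\psi(z_x^\sigma).\tag{13}$$

Here $\sigma$ ranges over nonnegative matrices on $X\times T$ with column sums $\delta^\sigma\le s\mu$, and $z^\sigma$ denotes the row sums.

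(a) This follows from (13) and the monotonicity of $D$.

(b) Let $q=s\mu$ and $q'=s'\mu$. Combine the maximizers in (13) for $\Gamma_s(X)$ and $\Gamma_{s'}(A)$, whose column sums are $\delta\le q$ and $\delta'\le q'$. Their costs add because $X$ and $A$ are disjoint. Also,

$$\begin{aligned}D_\varnothing(q+q',\delta+\delta')&=D_\varnothing(q+q',\delta)+D_\varnothing(q+q'-\delta,\delta')\\&\ge D_\varnothing(q,\delta)+D_\varnothing(q',\delta').\end{aligned}$$

(c) Apply (11) with the prices of $(A\cup X,s\mu)$ to the subset $A$, and subtract the equality case.

(d) Put $q=s\mu$. For matrices $\sigma$ on $O\times T$, let $W(\sigma)=D_\varnothing(q,\delta^\sigma)-\langle c,\sigma\rangle$, which is concave. The query rows $\sigma^*$ of an optimal plan for $(O,q)$ maximize (13) for $\Gamma_s(O)$, and $W(\sigma^*)=M+2L$. By first-order optimality, every feasible $\sigma$ satisfies

$$W(\sigma)\le W(\sigma^*)+\tau\sum_oz_o(z^\sigma_o-z_o)=M+\tau\sum_oz_oz_o^\sigma.$$

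Now let $\sigma$ be a maximizer for $\Gamma_{\theta s}(O)$. Then $\sigma/\theta$ is feasible at demand $q$. By (12) and the monotonicity of prices, $D_\varnothing(\theta q,\delta^\sigma)\le\theta D_\varnothing(q,\delta^\sigma/\theta)$. Therefore

$$\begin{aligned}\Gamma_{\theta s}(O)&\le\theta W(\sigma/\theta)-\sum_o\psi(z_o^\sigma)\\&\le\theta M+\sum_o\big(\tau z_oz_o^\sigma-\psi(z_o^\sigma)\big)\le\theta M+L.\qquad\square\end{aligned}$$

## B Proofs of the Lower Bounds

### B.1 From bipartite instances to metrics

A *bipartite instance* has sources $S$, candidate queries $X$, and items with rational masses $\mu_t$ summing to one. The costs from $S\cup X$ to the items lie in $[0,\infty]$, and every item has a source at finite cost. Unspecified costs are infinite. We define $F_\rho$, $B$ and $G$ as before, with the items as targets and with queries drawn from $X$.

**Lemma B.1.** *Given a bipartite instance, a budget $k$ and $\eta>0$, there are a number $D$ and a metric instance with the same sources and with $X\subseteq T$, such that*

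$$\big|F^{\mathrm{metric}}_\rho(A)-D-F_\rho(A\cap X)\big|\le\eta$$

*for all $A\subseteq T$ with $|A|\le k$ and all $\rho\in[\rho_{\min},1]$. The same bound therefore holds for $B$. The construction takes time polynomial in the instance size, the common denominator of the masses, the largest finite cost $c_{\max}$, $k$, $1/\tau$ and $1/\eta$.*

*Proof.* Let $D=\lceil c_{\max}+1/\rho_{\min}\rceil$, and let $K$ be a large multiple of the common denominator. The set $T$ consists of $X$ and $K\mu_t$ copies of each item $t$. The distance between $i\in S\cup X$ and a copy of $t$ is $D+\min\{c_{it},D\}$. All other distances between distinct points are $2D$. Every nonzero distance lies in $[D,2D]$, so this is a metric.

A bipartite plan becomes a metric plan by rescaling it and serving the points of $X$ from any source.

Conversely, given a metric plan, discard the mass sent to $X$. Move all remaining mass that does not use a finite bipartite edge to a source at finite cost, and rescale. Each unit moved incurs bipartite cost and additional regularization totaling at most $c_{\max}+1/\rho\le D$. So, after subtracting the offset $D$, moving mass off an edge of length $2D$ loses nothing.

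In both directions, all other changes concern mass $O((|X|+k)/K)$. They change the objective by $O(D(|X|+k)/K)$, which is at most $\eta$ for large $K$. $\square$

We will also use a lower bound on $B$. If $p\in\mathbb R^S$ has $\|p\|_2=1$, then $\|w\|\ge\sum_{i\in S}p_iw_i$. Hence

$$B(A)\ge\sum_t\mu_t\min\Big\{\min_{i\in S}(c_{it}+p_i),\ \min_{a\in A}c_{at}\Big\}.\tag{14}$$

### B.2 Proof of Theorem 3.1

**Part 1.** Let $k=9$. There are nine light items of mass $\xi$ and nine heavy items of mass $\frac19-\xi$. Each of $n$ sources serves light items at cost $6$ and heavy items at cost $\frac12$. Every item has its own candidate, which serves it at cost $0$.

Spreading the source mass evenly shows that, up to $O(n^{-1/2})$,

$$G(A)=\max_z\ 6\sum_{a\in A\text{ light}}z_a+\tfrac12\sum_{a\in A\text{ heavy}}z_a-\|z\|_2,$$

where $z_a$ ranges from zero to the mass of the item of $a$.

A set of $j\le8$ light candidates has value $(6j-\sqrt j)\xi$. Another light candidate adds at least $5\xi$. A heavy candidate raises the value to at most $6j\xi$, so it adds less than $3\xi$. Greedy therefore chooses all the light candidates and gains at most $54\xi$. The nine heavy candidates gain $(1-9\xi)/6$. Take $\xi$ small, then $n$ large, and apply Lemma B.1 with $\eta$ much smaller than $\xi$.

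**Part 2.** We choose a large integer $m$, then a small rational $\varepsilon>0$, and then a large $k$. There are levels $0,1,\dots,m$ with masses $\omega_i$ summing to one, where $\omega_0=\varepsilon^2$ and $\omega_{i+1}=\omega_i/m^2$ for $i\ge1$. Each level has its own source at cost $0$. Thus $B(\varnothing)=W$, where $W=\|\omega\|_2$.

Split level $0$ into $2k$ equal items, and every other level into $k$ equal items. There are three kinds of candidates.

- For $j\le k$, *column* $j$ covers the $j$th item of every level $i\ge1$.
- For any two items of the same level $i\ge1$, a *pair* covers those two items.
- Each of $k$ *fillers* covers a different item of level $0$.

A filler serves its item at cost $0$. The other candidates serve the items they cover in level $i$ at cost $(1-\varepsilon)\omega_i/W$. Choosing all the columns shows that

$$G_k^*\ge\varepsilon W-\varepsilon^2-k^{-1/2}\ge\varepsilon W/2.$$

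*Greedy scores.* Fix $\rho\in[\rho_{\min},1]$, and put $\theta=1-(1-\varepsilon)\rho/W$. Let $A$ be the current set, with optimal weights $w$ and prices $u_t=\min_{i\in S\cup A}(c_{it}+w_i/\rho)$. Let $\kappa_i$ be the fraction of level $i$ covered by $A$.

Every candidate covers mass at most $2/k$. The decrease in $F_\rho$ from adding a candidate $a$ therefore lies in $[h-4/(k^2\rho),\,h]$, where $h=\sum_t\mu_t(u_t-c_{at})_+$. The upper bound holds because $u$ is a subgradient in the demand. The lower bound follows from the reassignment used for (10).

Consider a level $i\ge1$. A covered item has $\rho u_t\le(1-\theta)\omega_i+2/k$. An uncovered item has $\rho u_t=w_i$, the weight of the level's source. We have $w_i\ge(1-\kappa_i)\omega_i$. If this inequality is strict, the source serves a covered item, and so $w_i\le(1-\theta)\omega_i+2/k$.

Define the *score* of a candidate as $k\rho$ times its decrease in $F_\rho$. By the last two paragraphs, the score of a column or pair is

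$$\sum_{t}\omega_{i(t)}^2\,(\theta-\kappa_{i(t)})_++O(1/k),\tag{15}$$

uniformly in $\rho$. The sum is over its uncovered items, and $i(t)$ is the level of $t$. An unused filler is always available, and it scores at least $\varepsilon^4/4-O(1/k)$. So every chosen column or pair has a positive term in (15).

*Few columns are chosen.* Suppose a column is chosen, and let $i$ be its first level with a positive term. If $\theta-\kappa_i>m^{-2}$, then level $i$ has two uncovered items. Their pair outscores the column by at least

$$\omega_i^2m^{-2}-\sum_{j>i}\omega_j^2-O(1/k)>0,$$

a contradiction. So $0<\theta-\kappa_i\le m^{-2}$, and this choice raises $\kappa_i$ by $1/k$. At most $m(k/m^2+1)\le2k/m$ columns are therefore chosen. Since at most $k$ pairs are chosen, $\sum_{i\ge1}\kappa_i\le4$ at all times.

*The last level stays mostly uncovered.* Some level $1\le i<m$ always has $\kappa_i\le5/m$. If $\theta>6/m$, an uncovered pair of that level outscores every pair of level $m$. If $\theta\le6/m$, pairs of level $m$ are chosen only while $\kappa_m<6/m$. Adding the columns, the final set $A$ has $\kappa_m\le9/m$ in both cases.

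*The gain is small.* In (14), take $p_i=(1-\varepsilon)\omega_i/W$, and then increase $p_m$ until $\|p\|_2=1$. The increase is $\varepsilon W/\omega_m+O_m(\varepsilon^2)$. Dropping the contribution of level $0$ gives

$$B(A)\ge(1-\varepsilon)W+(1-\kappa_m)\varepsilon W-O_m(\varepsilon^2).$$

Hence $G(A)\le10\varepsilon W/m\le(20/m)G_k^*$.

Finally, apply Lemma B.1 with $\eta=k^{-2}$. Scores change by $O(1/k)$, the new target points score $O(1/k)$, and gains change by $O(k^{-2})$. The argument therefore carries over to the metric instance, for all $\lambda=1/(2\rho)$ in the stated interval. $\square$

### B.3 Proof of Theorem 5.1

**Part 1.** By Petrank (1994), there is a constant $\varepsilon_0>0$ for which the following is NP-hard. Given triples on $n=3k$ elements, distinguish the case where $k$ triples partition the elements from the case where at most $(1-\varepsilon_0)k$ triples can be pairwise disjoint. Taking disjoint copies, we may assume that $n$ is a perfect square.

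In the second case, any $k$ triples leave a fraction $\beta\ge\varepsilon_0/3$ of the elements uncovered. Indeed, deleting each triple that meets an earlier one removes at most $3\beta k$ triples and leaves a disjoint family.

We take $C_0=37/\varepsilon_0$, so we may assume $\tau\le1/3$. Put $\varepsilon=3\tau$. Each element is an item of mass $1/n$, with its own source at cost $0$. Each triple is a candidate that serves its elements at cost $(1-\varepsilon)/\sqrt n$. Thus $B(\varnothing)=1/\sqrt n$.

In the first case, move half of each item to its triple in the partition. This gives

$$\sqrt n\,G_k^*\ge1-\tfrac12(1-\varepsilon)-\tfrac12\sqrt{1+3\tau}\ge\tfrac34\tau.$$

In the second case, fix any set $A$ of at most $k$ triples, and let $\beta$ be its uncovered fraction. Apply (14) with $p_i=x_i/\sqrt n$. Here $x_i=1-\varepsilon$ on covered elements, and $x_i$ takes a common value on uncovered elements, chosen so that $\sum_ix_i^2=n$. This value lies in $[1,1+\varepsilon/\beta]$. Hence

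$$\sqrt n\,G(A)\le1-\frac1n\sum_ix_i=\frac1{2n}\sum_i(1-x_i)^2\le\frac{\varepsilon^2}\beta\le\frac{27\tau^2}{\varepsilon_0}.$$

The ratio of the two bounds is $36\tau/\varepsilon_0<C_0\tau$. Lemma B.1, with inverse polynomial $\eta$, preserves this gap.

**Part 2.** We use the standard iteration from partial cover to set cover (Feige, 1998). Consider a set system on $m$ elements that has a cover by $k$ sets. Make the elements items of equal mass, with a single source at a large cost $K$. Each set is a candidate that serves its elements at cost $0$. If $A$ covers a fraction $\kappa$ of the elements, then $K\kappa\le G(A)\le K\kappa+1$.

Fix $\varepsilon'>\varepsilon$ with $\alpha<\ln(1/\varepsilon')$. For large $K$, Lemma B.1 (with budget $\max\{k,\lceil\alpha k\rceil\}$) and the assumed algorithm produce at most $\alpha k$ sets that cover a $1-\varepsilon'$ fraction of the elements. Repeating on the uncovered elements gives a cover of size at most

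$$\alpha k\Big(1+\frac{\ln m}{\ln(1/\varepsilon')}\Big).$$

Trying every $k$ approximates set cover within $(1-\delta)\ln m$ for some fixed $\delta>0$ and all large $m$. This is NP-hard (Dinur and Steurer, 2014). $\square$
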